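\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\hbx}{\hat{\mathbf{x}}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Om}{\Omega}

\title{\bf A One-Step Analysis of Accelerated\\ Distributed Nash Equilibrium Seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Tatarenko and Nedi\'c on the geometric convergence of their Accelerated Direct Method in games with restricted strongly monotone pseudo-gradients. The extrapolation term of the method is treated as an error. One inequality then shows that the squared distance to the equilibrium, plus a quarter of the last squared step, contracts at every iteration. The theorem follows with its original constants, and three of its four step size conditions turn out to be unnecessary. As in the original proof, the Lipschitz condition is also used outside the action sets, and an example shows that this cannot be avoided.
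\end{abstract}

\section{Introduction}

In a convex game, the Nash equilibria are the solutions of a variational inequality for the pseudo-gradient. Suppose that this mapping is $L$-Lipschitz and restricted strongly monotone with a constant $\mu$, and let $\gamma=L/\mu$. If every player sees all actions, the operator extrapolation method of \cite{KLL} finds the equilibrium at the rate $O(\exp\{-k/\gamma\})$. Here and below, orders of convergence omit constant factors in the exponent.

When the players can talk only to their neighbors in a graph, they have to work with estimates of the other actions. Geometric rates in this setting were obtained for gradient play in \cite{TSN,TN19,BG} and for a proximal-point method in \cite{BBG}. Tatarenko and Nedi\'c \cite{TN23} combined operator extrapolation with averaging of the estimates. Their main theorem gives an explicit bound of the order $O(\exp\{-k/(\gamma^2n^2)\})$ for $n$ players, with constants depending on the mixing matrix. Its proof follows the centralized analysis. It forms a weighted sum over all iterations, telescopes the extrapolation terms, and bounds the remaining boundary term. It then compares two contraction factors, one for the average of the estimates and one for their disagreement, both of which depend on an auxiliary parameter. The extended version \cite{TN25} builds on the same summed estimate. For the method without extrapolation, Bianchi and Grammatico \cite{BG} have a short proof based on nonexpansiveness of the projection. That proof has no quantity that controls a term inherited from the previous iteration.

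This note derives the theorem of \cite{TN23} from an estimate for a single iteration. The point is that, for the step sizes in that theorem, the extrapolation terms do not need to cancel. We regard the whole search direction as an inexact value of the pseudo-gradient at the \emph{new average} of the estimates. Its error is bounded by the current disagreement and the lengths of the last two steps. Averaging decreases the squared distance to the equilibrium by enough to absorb the disagreement, and the projection inequality absorbs the step lengths. The weighted sums, the boundary term, the auxiliary parameter and the comparison of two factors all disappear. The resulting bound is stronger, and it holds for every extrapolation weight in $[0,1]$.

The tools are standard. The projection inequality and the splitting of an inner product around a consensus point are used in \cite{TN23}, and the splitting appears earlier in \cite{Pavel,BG}. The view of an extrapolated step as an implicit step with an error is taken from \cite{MOP}. Adding the last squared step to the squared distance is a familiar device for the methods of \cite{Popov,MT}. The contribution here is the way these tools are combined, and no result of \cite{TN23,TN25} is used.

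\medskip
\noindent\textbf{Notations.}
We write $[n]=\{1,\ldots,n\}$, and $\one\in\R^n$ is the vector of ones. Vectors carry the Euclidean inner product and norm, and matrices carry the Frobenius ones. The projection onto a closed convex set $Y$ is $\mathcal P_Y$. For $\bx\in\R^{n\times n}$ we put $\bx_{\parallel}=\frac1n\one\one^T\bx$ and $\bx_\bot=\bx-\bx_\parallel$. These are the orthogonal projections of $\bx$ onto the space of \emph{consensus matrices} (matrices with equal rows) and onto its orthogonal complement.

\section{Convex Games over a Communication Graph}

There are $n\ge2$ players. Player $i$ chooses $x_i\in\Om_i\subseteq\R$ and has the cost $J_i(x_i,x_{-i})$, where $x_{-i}$ lists the other actions. Let $\Om=\Om_1\times\cdots\times\Om_n$. A point $x^*\in\Om$ is a \emph{Nash equilibrium} if each $x_i^*$ minimizes $J_i(\cdot,x_{-i}^*)$ over $\Om_i$. The \emph{pseudo-gradient} $F$ has the components $F_i=\partial J_i/\partial x_i$.

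\begin{assumption}\label{as:convex}
Each $\Om_i$ is closed and convex, and each $J_i$ is convex and continuously differentiable in $x_i$.
\end{assumption}

\begin{assumption}\label{as:mon}
The mapping $F$ is defined on $\R^n$, and there are a Nash equilibrium $x^*$ and a constant $\mu>0$ such that $\langle F(x)-F(x^*),x-x^*\rangle\ge\mu\|x-x^*\|^2$ for all $x\in\R^n$.
\end{assumption}

Adding the first-order optimality conditions of the players gives
\begin{equation}\label{eq:VI}
\langle F(x^*),x-x^*\rangle\ge0\qquad\text{for all }x\in\Om.
\end{equation}

\begin{assumption}\label{as:lip}
On $\R^n$, each $F_i$ is $L_i$-Lipschitz in $x_i$ and $L_{-i}$-Lipschitz in $x_{-i}$. We put $L=\max_{i}(L_i^2+L_{-i}^2)^{1/2}$.
\end{assumption}

\begin{remark}\label{rem:lip}
In \cite{TN23} this condition is printed only for $x_i\in\Om_i$. The proof there applies it to averaged estimates, which need not be feasible, so Assumption~\ref{as:lip} is the form in which it is used. Section~\ref{sec:ex} shows that the theorem is false under the narrower reading.
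\end{remark}

\begin{assumption}\label{as:W}
The players communicate over a connected undirected graph. The mixing matrix $W$ is symmetric and nonnegative, it satisfies $W\one=\one$, and its positive entries correspond to the links of the graph.
\end{assumption}

Let $\sigma\le1$ be the second largest singular value of $W$, which is the operator norm of $W$ on the invariant subspace $\one^\bot$. The step size bounds below are positive only if $\sigma<1$, so we consider that case. Applying $W$ column by column, we get
\begin{equation}\label{eq:mix}
(W\bx)_\parallel=\bx_\parallel,\qquad \|(W\bx)_\bot\|\le\sigma\|\bx_\bot\|\qquad\text{for all }\bx\in\R^{n\times n}.
\end{equation}

\section{The Algorithm and Its Convergence}

\subsection{Accelerated Direct Method}

Row $i$ of a matrix $\bx\in\R^{n\times n}$, written $x_{(i)}$, is player $i$'s estimate of the joint action. The diagonal holds the actual actions. Let $\Om_a$ be the closed convex set of matrices whose diagonal lies in $\Om$. Let $\bF(\bx)$ be the diagonal matrix with the entries $F_i(x_{(i)})$, $i\in[n]$, and let $\bx^*=\one(x^*)^T\in\Om_a$.

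The method \cite[Algorithm 1]{TN23} has a step size $\alpha>0$ and an extrapolation weight $\lambda$. It takes any $\bx^0\in\Om_a$, sets $\bx^1=\hbx^0=W\bx^0$, and computes for $k\ge1$
\begin{equation}\label{eq:alg}
\begin{aligned}
\hbx^k&=W\bx^k,\\
\bG^k&=\bF(\hbx^k)+\lambda\big(\bF(\bx^k)-\bF(\hbx^{k-1})\big),\\
\bx^{k+1}&=\mathcal P_{\Om_a}\{\hbx^k-\alpha\bG^k\}.
\end{aligned}
\end{equation}

\subsection{Analysis}

We first restate the assumptions for matrices.

\begin{lemma}\label{lem}
Under Assumptions \ref{as:convex}--\ref{as:lip}:
\begin{itemize}
\item[(a)] $\bF$ is $L$-Lipschitz;
\item[(b)] $\langle\bF(\bx^*),\bx-\bx^*\rangle\ge0$ for all $\bx\in\Om_a$;
\item[(c)] $\langle\bF(\by)-\bF(\bx^*),\by-\bx^*\rangle\ge\frac\mu n\|\by-\bx^*\|^2$ for all consensus matrices $\by$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $|F_i(x)-F_i(y)|\le L_i|x_i-y_i|+L_{-i}\|x_{-i}-y_{-i}\|\le L\|x-y\|$. Squaring and summing over the rows gives (a). Since $\bF$ takes diagonal values, (b) is \eqref{eq:VI}. For the same reason, (c) is Assumption~\ref{as:mon}, because $\|\by-\bx^*\|^2=n\|y-x^*\|^2$ for $\by=\one y^T$.
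\end{proof}

The next proposition contains the whole convergence argument. It concerns the distance to the equilibrium and the length of the last step,
\[
r_k=\|\bx^k-\bx^*\|,\qquad d_k=\|\bx^k-\hbx^{k-1}\|,
\]
and uses the abbreviations $m=\alpha\mu/n$ and $\beta=m+2\alpha L$.

\begin{proposition}\label{prop}
Let Assumptions \ref{as:convex}--\ref{as:W} hold, let $\lambda\in[0,1]$, and let $\alpha>0$ satisfy
\begin{equation}\label{eq:step}
4\beta^2\le m(1-\sigma^2),\qquad\text{that is,}\qquad \alpha\le\frac{n\mu(1-\sigma^2)}{4(\mu+2nL)^2}.
\end{equation}
Then, for all $k\ge1$,
\begin{equation}\label{eq:lyap}
(1+m)\big(r_{k+1}^2+\tfrac14d_{k+1}^2\big)\le r_k^2+\tfrac14d_k^2 .
\end{equation}
In particular, since $d_1=0$, we have $r_{k+1}^2\le(1+m)^{-k}r_1^2$.
\end{proposition}

\begin{proof}
Fix $k\ge1$ and write $r=r_{k+1}$, $v=\|\bx^k_\bot\|$ and $\bD=\bx^{k+1}-\hbx^k$. The optimality condition for the projection in \eqref{eq:alg} gives $\langle\bD+\alpha\bG^k,\bx^{k+1}-\bx^*\rangle\le0$. We expand $2\langle\bD,\bx^{k+1}-\bx^*\rangle=r^2+d_{k+1}^2-\|\hbx^k-\bx^*\|^2$, and use Lemma~\ref{lem}(b) and then \eqref{eq:mix} to obtain
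\begin{equation}\label{eq:proj}
r^2+d_{k+1}^2+2\alpha\langle\bG^k-\bF(\bx^*),\bx^{k+1}-\bx^*\rangle
\le\|\hbx^k-\bx^*\|^2\le r_k^2-(1-\sigma^2)v^2 .
\end{equation}

To bound the inner product, we compare $\bG^k$ with $\bF(\by)$, where $\by=\bx^{k+1}_\parallel$ is the new average. Both
\[
\bx^{k+1}-\by=\hbx^k_\bot+\bD_\bot\qquad\text{and}\qquad\hbx^k-\by=\hbx^k_\bot-\bD_\parallel
\]
have norm at most $\delta:=v+d_{k+1}$. Hence $\|\bG^k-\bF(\by)\|\le L(\delta+d_k)$ by Lemma~\ref{lem}(a). Moreover, $r^2=\|\by-\bx^*\|^2+\|\bx^{k+1}-\by\|^2$. The last norm is thus at most $\min\{r,\delta\}$, and $r^2-r\delta\le\|\by-\bx^*\|^2\le r^2$. By Lemma~\ref{lem}(a),(c),
\begin{align*}
\langle\bG^k-\bF(\bx^*),\bx^{k+1}-\bx^*\rangle
&=\langle\bF(\by)-\bF(\bx^*),\by-\bx^*\rangle+\langle\bF(\by)-\bF(\bx^*),\bx^{k+1}-\by\rangle\\
&\qquad+\langle\bG^k-\bF(\by),\bx^{k+1}-\bx^*\rangle\\
&\ge\tfrac\mu n(r^2-r\delta)-Lr\delta-Lr(\delta+d_k).
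\end{align*}

Let $s=\delta+\frac12d_k$. This is the sum of the four numbers $v$, $\frac12d_{k+1}$, $\frac12d_{k+1}$, $\frac12d_k$, so the Cauchy--Schwarz inequality gives $\frac14s^2\le v^2+\frac12d_{k+1}^2+\frac14d_k^2$. Using in turn $\alpha L\le\beta/2$, the inequality $(mr-\beta s)^2\ge0$, and \eqref{eq:step}, we get
\begin{align*}
2\alpha\langle\bG^k-\bF(\bx^*),\bx^{k+1}-\bx^*\rangle
&\ge2mr^2-2\beta rs\ \ge\ mr^2-\frac{\beta^2}{m}s^2\\
&\ge mr^2-(1-\sigma^2)v^2-\tfrac12d_{k+1}^2-\tfrac14d_k^2 .
\end{align*}
When we substitute this into \eqref{eq:proj}, the terms with $v^2$ cancel, which leaves
\[
(1+m)r^2+\tfrac12d_{k+1}^2\le r_k^2+\tfrac14d_k^2 .
\]
Finally, $4m^2\le4\beta^2\le m$ gives $m\le\frac14$. Thus $\frac14(1+m)\le\frac12$, and \eqref{eq:lyap} follows.
\end{proof}

We can now read off Theorem 1 of \cite{TN23}. That statement assumes $\alpha\le\min\{g_1,g_2,g_3,g_4\}$, and only the first of these bounds is needed.

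\begin{theorem}\label{th}
Let Assumptions \ref{as:convex}--\ref{as:W} hold and put $w=\|I-W\|^2$. Run the method \eqref{eq:alg} with
\[
0<\alpha\le g_1=\frac{n\mu(1-\sigma^2)}{4(\mu+2nL)^2(1+w)},\qquad\lambda=\frac1{1+\epsilon(\alpha)},
\]
where
\[
\epsilon(\alpha)=\frac{2\mu\alpha/n-(1+w)\big(1-\sqrt{1-4L^2\alpha^2}\big)}{2+w\big(1-\sqrt{1-4L^2\alpha^2}\big)} .
\]
Then $\epsilon(\alpha)>0$ and, for all $k\ge1$,
\begin{equation}\label{eq:main}
\|\bx^{k+1}-\bx^*\|^2\le\frac{8+4w-4w\sqrt{1-4L^2\alpha^2}}{(1+\epsilon(\alpha))^{k-1}}\,\|\bx^1-\bx^*\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
The condition $\alpha\le g_1$ reads $4\beta^2(1+w)\le m(1-\sigma^2)$. It implies \eqref{eq:step}, so $m\le\frac14$. Since $2L\alpha\le\beta$, it also implies $4L^2\alpha^2(1+w)\le m/4<1$. The number $\tau=1-\sqrt{1-4L^2\alpha^2}$ is therefore real, and $0\le\tau\le4L^2\alpha^2$. Thus $(1+w)\tau\le m/4$ and
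\[
0<\epsilon(\alpha)=\frac{2m-(1+w)\tau}{2+w\tau}\le m .
\]
Hence $\lambda\in(0,1)$, and Proposition~\ref{prop} gives $r_{k+1}^2\le(1+\epsilon(\alpha))^{-k}r_1^2$. This implies \eqref{eq:main}, whose numerator is $8+4w\tau\ge1$.
\end{proof}

The proof uses only $w\ge0$, so $\|I-W\|$ may be either the Frobenius or the spectral norm. The order of convergence stated in \cite[Corollary 1]{TN23} also follows, with explicit constants.

\begin{corollary}
Let Assumptions \ref{as:convex}--\ref{as:W} hold, let $\lambda\in[0,1]$, and let $\alpha$ be the largest step size allowed by \eqref{eq:step}. Then, with $\gamma=L/\mu$,
\[
\|\bx^{k+1}-\bx^*\|^2\le\exp\left\{-\frac{(1-\sigma^2)\,k}{5(1+2n\gamma)^2}\right\}\|\bx^1-\bx^*\|^2 .
\]
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop} with $m=\frac{1-\sigma^2}{4(1+2n\gamma)^2}$, and use $\ln(1+m)\ge\frac m{1+m}\ge\frac45m$.
\end{proof}

\begin{remark}
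The choice $\lambda=0$ gives the gradient method of \cite{BG}, and no novelty is claimed for that case. Its inclusion shows that the rate in Theorem~\ref{th} does not depend on extrapolation. Note also that \eqref{eq:lyap} uses $W$ only through \eqref{eq:mix} at iteration $k$. Proposition~\ref{prop} therefore holds, with the same proof, for time-varying doubly stochastic matrices whose second largest singular values are at most $\sigma$.
\end{remark}

\section{An Example}\label{sec:ex}

We verify the claim of Remark~\ref{rem:lip}. Let $n=2$, $\Om_1=\Om_2=[0,\infty)$ and $M\ge1$, and let
\[
J_i(x)=\begin{cases}\frac12x_i^2,&x_i\ge0,\\[2pt] \frac M2x_i^2,&x_i<0,\end{cases}
\qquad W=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix},
\qquad\bx^0=\begin{pmatrix}0&-8\\-8&0\end{pmatrix}\in\Om_a .
\]
Assumptions \ref{as:convex}, \ref{as:mon} and \ref{as:W} hold with $x^*=0$, $\mu=1$ and $\sigma=\frac12$. If the Lipschitz condition were required only for $x_i\in\Om_i$, we could take $L=1$ for every $M$. Fix $\alpha$ and $\lambda$ admissible in \cite[Theorem 1]{TN23} for these constants. The right-hand side of \eqref{eq:main} then does not depend on $M$.

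However, both diagonal entries of $\hbx^1=W^2\bx^0$ equal $-3$, and the extrapolation term vanishes at $k=1$. The diagonal entries of $\bx^2$ are therefore $\max\{0,3(\alpha M-1)\}$, and \eqref{eq:main} fails at $k=1$ for large $M$. So $L$ has to control $F$ outside the action sets as well.

\section{Conclusion}

The convergence theorem for the Accelerated Direct Method follows from the one-step contraction \eqref{eq:lyap}. This contraction needs a single step size condition, holds for every $\lambda\in[0,1]$, and gives the leading constant $1$. The argument uses only the size of the extrapolation term. It leaves open whether extrapolation permits larger steps over a network, and hence a better dependence on $\gamma$, as it does under full information.

\end{document}
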